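# How Many Groups Must Be Labeled? A Square-Root Phase in Agnostic Multi-Group Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rittler and Chaudhuri approximate the best worst-group error $\nu$ within a factor of 3 by running an active learner on each of $G$ groups. We ask how many groups must be labeled at all if error $c\nu+\epsilon$ is acceptable. For deterministic classifiers and $c>3$, the worst case over classes of finite star number has three phases. Up to polylogarithmic and class-dependent factors, the number of labeled groups and the number of labels are both $G$ for $c<4$, $\sqrt G$ for $4<c<5$, and $1$ for $c>5$. If the classifier may roll a fair $t$-sided die when it predicts, the square-root phase ends at exactly $4+1/t$. Our algorithms return one hypothesis or the average of $t$ hypotheses, and they do not know $\nu$. Our lower bounds hold for improper learners, on the class that places one threshold in each of a constant number of strata.

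## 1 Introduction

In multi-group learning, one classifier has to serve $G$ distributions and is judged by its largest error. Rittler and Chaudhuri [1] introduced the active version of this problem, in which unlabeled data is free and labels are costly. One of their algorithms learns a classifier for each group, uses it to label that group artificially, and solves the multi-group problem on the artificial labels. Its error is at most $3\nu+\epsilon$, where $\nu$ is the best worst-group error in the class.

This algorithm needs an annotator for every group. When the groups are thousands of hospitals, one would prefer to collect labels at a few sites and only unlabeled data elsewhere. In the agnostic setting that looks hopeless, because an unvisited group may have arbitrary labels. However, labels that conflict badly with the visited groups also raise $\nu$. A multiplicative guarantee may therefore survive without visiting every group.

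We determine how the number of visits depends on the approximation factor $c$. There is a range of factors in which $\sqrt G$ groups are necessary and sufficient, up to logarithms. The range begins at 4. Where it ends depends on the randomness available at prediction time: at 5 with none, and at $4+2^{-r}$ with $r$ random bits. At $c=4.75$, for example, a deterministic classifier can require $\tilde\Omega(\sqrt G)$ labels, while a coin flip between two hypotheses can be learned from polylogarithmically many.

The upper bounds rest on a centerpoint property of classes with finite star number, which lets one group refute a constant fraction of the remaining hypotheses. The lower bound exploits the fact that a predictor with few output probabilities has to jump somewhere. We construct a small family of groups that penalizes the jump wherever it is placed.

## 2 Related Work

### 2.1 Multi-Group Learning

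The passive problem was introduced as collaborative learning [3]. With randomized predictors, its agnostic sample complexity is $\tilde\Theta((d+G)/\epsilon^2)$ for VC dimension $d$ [4, 5, 6]. Slow rates persist under bounded label noise [9]. Nguyen and Zakynthinou [7] obtain the factor $2+\alpha$ with deterministic classifiers and $1+\alpha$ with randomized ones. Larsen, Montasser and Zhivotovskiy [8] show that derandomization is computationally hard. The sample bounds in this literature are at least linear in $G$. The gap we find between deterministic and randomized prediction is information-theoretic.

### 2.2 Active Learning

The closest work is by Zhang and Zhou [2], who sharpen the bounds of [1]. For a class of star number $\mathfrak s$ [10], they reach error $\nu+\epsilon$ with $\tilde O(\mathfrak s(d+G))$ labels when $\epsilon\ge100\nu$. They remove the polynomial dependence on $G$ when $\epsilon\ge100(d+G)\nu$, which corresponds to an approximation factor linear in $G$. We reduce this factor to an optimal absolute constant. Our dependence on $\mathfrak s$ comes from Ramsey's theorem and is much worse than theirs.

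**Table 1.** Dependence on $G$ for classes of finite star number, ignoring logarithms. A deterministic classifier has $t=1$.

| Source | Error guarantee | Labels |
|---|---|---|
| [1] | $3\nu+\epsilon$ | $G$ |
| [2] | $\nu+\epsilon$, if $\epsilon\ge100\nu$ | $G$ |
| [2] | $\nu+\epsilon$, if $\epsilon\ge100(d+G)\nu$ | $1$ |
| This paper | $c\nu+\epsilon$, for $3<c<4$ | $G$, tight |
| This paper | $c\nu+\epsilon$, for $4<c<4+1/t$ | $\sqrt G$, tight |
| This paper | $c\nu+\epsilon$, for $c>4+1/t$ | $1$ |

Several of our tools have precedents. Imputing labels outside a disagreement region follows [11, 1, 2]. Testing two candidates where they differ is the idea behind Scheffé tournaments [12]. Sampling $\sqrt G$ constraints so that few are violated is taken from Clarkson's linear programming algorithm [13]. Lemma 1 is an analogue of the Erdős–Szekeres theorem [14]. It is related to the theorem on unavoidable traces [15], but we need monotonicity on the whole instance space.

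## 3 Preliminaries

### 3.1 Learning Problem

The groups $D_1,\dots,D_G$ are distributions on $\mathcal X\times\{-1,+1\}$ with marginals $\mu_g$. As in [1], different groups may label the same point differently.

A *predictor* is a measurable map $p:\mathcal X\to[0,1]$, giving the probability of predicting $+1$. Its error on $D_g$ is $L_g(p)$. For a hypothesis class $\mathcal H$, put
$$L^{\max}(p)=\max_g L_g(p),\qquad \nu=\inf_{h\in\mathcal H}L^{\max}(h).$$
Given $c\ge 1$ and $\epsilon>0$, we call $p$ *acceptable* if $L^{\max}(p)\le c\nu+\epsilon$.

A *$t$-predictor* takes values in $\{0,1/t,\dots,1\}$. These are exactly the rules that can be implemented with a fair $t$-sided die. The *average* of $t$ hypotheses, which follows a uniformly chosen one, is an example.

Let $\rho_g(p,h)$ be the probability that $p$ and $h$ predict differently on $x\sim\mu_g$, and let $\rho=\max_g\rho_g$. If $\ell$ is the error under any distribution with marginal $\mu_g$, then
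$$\rho_g(p,h)\le \ell(p)+\ell(h),\qquad \ell(p)\le\ell(h)+\rho_g(p,h).\tag{1}$$

The *star number* $\mathfrak s$ is the largest $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s$ with $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. It is at least the VC dimension, and we assume $\mathfrak s\ge1$.

Our lower bounds use the class $\mathcal T_m$ of *stratified thresholds* on $[m]\times\mathbb R$. The hypothesis with parameter $b\in\mathbb R^m$ labels $(r,s)$ positive if and only if $s\ge b_r$. This class has star number $2m$.

### 3.2 Active Learning Model

Following [1], the learner knows the marginals, and hence $\rho$. A query names a group $g$ and a point in the support of $\mu_g$, and returns a label drawn from the conditional law of $D_g$. Bounds on the number of queries are worst-case bounds.

The notation $\tilde O$ hides factors polylogarithmic in $G,1/\epsilon,1/\delta,1/\alpha$, and factors that depend only on $\mathfrak s$ and $t$. We do not consider running time.

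## 4 Challenges in Leaving Groups Unlabeled

### 4.1 Background on Artificial Labels

Suppose each group is given artificial labels, with error function $\ell_g$, and put $\ell^{\max}=\max_g\ell_g$. We call these labels *safe* if
$$\ell_g(h)\le(1+\alpha)L_g(h)+\eta\tag{2}$$
for every $h$ in a fine finite cover $H$ of $\mathcal H$. Lemma 3 produces safe labels for one group from $\tilde O(\alpha^{-3})$ queries. We call this *opening* the group.

Suppose now that a predictor $p$ satisfies
$$\rho(p,f)\le K\max\{\eta,\ (1+\alpha)\ell^{\max}(f)\}\qquad\text{for every }f\in H.\tag{3}$$
Taking $f$ to be the best hypothesis shows that $p$ has approximation factor about $K+1$. If all groups are open, the minimizer of $\ell^{\max}$ satisfies (3) with $K=2$, by (1). This recovers the factor 3 of [1].

Condition (3) can also be certified with few open groups. Its left side needs no labels, and each open group gives a lower bound on its right side.

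### 4.2 Hypotheses That Few Groups Refute

The obstacle is that a group can penalize one hypothesis without penalizing its neighbors.

**Example 1.** Take hypotheses $h_1,\dots,h_n$ and $h'_1,\dots,h'_n$. Let $h_k$ be positive at the point $a_i$ when $k\le i$, and at $a'_i$ when $k\ge i$. Define $h'_k$ in the same way on points $b_j,b'_j$. All other predictions are negative, including those at a further point $z$.

Arrange $G=n^2$ groups in a grid. Group $(i,j)$ is uniform on $a_i,a'_i,b_j,b'_j,z$, with negative labels. On this group, $h_i$ and $h'_j$ make two mistakes and every other hypothesis makes one.

Now alter row $i$ by making $a_i,a'_i,z$ positive there. Then $L^{\max}(h_i)=1/5$, while each $h'_j$ misclassifies all five points of group $(i,j)$. Altering a column has the symmetric effect. A proper learner with factor below 5 must decide whether a row or a column was altered, and this takes $\Omega(\sqrt G)$ groups.

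An improper learner escapes this example, since the constant negative classifier has factor 3. Section 5.3 gives a construction that also defeats improper learners.

## 5 Learning from Few Groups

### 5.1 An Algorithm

A *$t$-center* of a finite set $W\subseteq\mathcal H$ is an average $p$ of $t$ members of $W$, repetitions allowed, with the following property. For the error $\ell$ under any distribution, and any $v\ge0$,
$$\ell(p)>(1+1/t)\,v\quad\Longrightarrow\quad \big|\{h\in W:\ell(h)>v\}\big|\ge\kappa_t|W|.\tag{4}$$
Lemma 2 shows that centers always exist, with $\kappa_t>0$ depending only on $\mathfrak s$ and $t$.

Set $\eta=\epsilon/25$, $v_j=\eta(1+\alpha)^j$ and $J=\lceil\log_{1+\alpha}(1/\eta)\rceil$. The algorithm tries the error levels $v_0,\dots,v_J$ in order. At each level it proposes a center of the surviving hypotheses and audits it. The audit either establishes (3) or finds a group that removes many survivors.

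**Algorithm 1** (parameters $t$, $K$, and a set $S$ of groups)

1. Open the groups in $S$.
2. For $v=v_0,\dots,v_J$:
   - Set $W=\{h\in H:\ell_g(h)\le v\text{ for all }g\in S\}$.
   - While $W\neq\emptyset$, let $p$ be a $t$-center of $W$ and run Audit$(p,v)$. If it accepts, output $p$ and stop. If it returns a group $g$, delete from $W$ every $h$ with $\ell_g(h)>v$.

**Audit$(p,v)$**

1. Set $F=\{f\in H:\rho(p,f)>Kv\}$.
2. While $F\ne\emptyset$:
   - Choose a nonempty bucket $F_i=\{f\in F:v_i<\rho(p,f)\le v_{i+1}\}$, and let $f$ be a 1-center of it.
   - Open a group $g$ with $\rho_g(p,f)=\rho(p,f)$.
   - If $\ell_g(p)>(1+1/t)v$, return $g$.
   - Otherwise delete from $F$ every $f'$ with $\rho(p,f')\le K(1+\alpha)\ell_g(f')$.
3. Accept.

### 5.2 Guarantees

**Theorem 1.** *Let $\mathfrak s<\infty$, $t\ge1$ and $\alpha,\epsilon,\delta\in(0,1)$. For every collection of groups, each of the following holds with probability at least $1-\delta$.*

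*(a) Opening all groups and minimizing $\ell^{\max}$ gives a hypothesis of error at most $(3+12\alpha)\nu+\epsilon$, using $\tilde O(G/\alpha^3)$ labels.*

*(b) Run Algorithm 1 with $t=1$, $K=3$ and a random set $S$ of $\tilde O(\sqrt G)$ groups. It gives a hypothesis of error at most $(4+12\alpha)\nu+\epsilon$, using $\tilde O(\sqrt G/\alpha^5)$ labels.*

*(c) Run Algorithm 1 with $K=3+1/t$ and $S=\emptyset$. It gives an average of $t$ hypotheses of error at most $(4+1/t+12\alpha)\nu+\epsilon$, using $\tilde O(1/\alpha^5)$ labels.*

Part (a) is essentially the approximation of [1], and is included for comparison. All proofs are in the Appendix.

The constant in (c) is the sum $(1+1/t)+2+1$. On a group that refutes few hypotheses, the proposal can have error $(1+1/t)v$ and its challenger can have error $2v$. Passing from distance to error adds $\nu$. In (b), the random sample lowers the first term to 1 on all but $\sqrt G$ groups, and the audit can afford to open these exceptions individually.

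### 5.3 Comparison to Lower Bounds

**Theorem 2.** *Fix $c\ge1$ and $t\ge1$. There are constants $m_0,k$ and $\epsilon_0>0$ such that the following holds for $\mathcal H=\mathcal T_m$, all $m\ge m_0$ and all $\epsilon\le\epsilon_0$. Suppose a learner outputs an acceptable predictor with probability at least $3/4$ on every collection of $G$ groups.*

*(a) If $c<4$, it must query $\Omega(G)$ groups.*

*(b) If $c<4+1/t$ and its output is always a $t$-predictor, it must query $\Omega(\sqrt G/\log^kG)$ groups.*

A single hypothesis is a $t$-predictor for every $t$. Theorems 1 and 2 therefore give the last three rows of Table 1.

Finite star number is necessary for any saving. If $\mathfrak s=\infty$, take a star of size $G$ and let group $g$ be the point mass at $x_g$. Label all groups by an unknown $h_i$ with $i\ge1$, so that $\nu=0$. For $\epsilon<1/2$, an acceptable predictor identifies $i$. By Lemma 5 this takes $\Omega(G)$ groups, whatever the value of $c$.

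Consequently, if a class admits *some* constant factor with $o(G)$ labeled groups, then it admits *every* factor above 5, properly, with polylogarithmically many labels.

## 6 Learning a Single Threshold

The square-root phase needs more than one stratum. For thresholds on a line, the whole dependence on $G$ disappears at the factor 3 of [1]. No nontrivial class loses it earlier.

**Theorem 3.** *For $\mathcal T_1$ and any fixed $c>3$, an acceptable hypothesis can be found with probability $1-\delta$ from $\tilde O(1)$ labels. If $|\mathcal H|\ge3$, $c<3$ and $\epsilon<(3-c)/4$, then finding an acceptable deterministic classifier with probability $3/4$ requires querying $\Omega(G)$ groups.*

## 7 Conclusion

For classes of finite star number, a constant approximation factor lets the learner leave almost all groups unlabeled. In the worst case, the number it must label falls from $G$ to $\sqrt G$ at factor 4, and to a polylogarithm at $4+1/t$.

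At these two critical factors, taking $\alpha$ of order $\epsilon$ gives the smaller rate in $G$ at a cost polynomial in $1/\epsilon$. We do not know whether that cost is necessary. We also leave open the best dependence on $\mathfrak s$, and whether a particular class can have an exponent of $G$ other than $0$, $1/2$ or $1$.

## References

[1] N. Rittler and K. Chaudhuri. Agnostic multi-group active learning. NeurIPS, 2023. arXiv:2306.01922.

[2] C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. COLT, 2025. arXiv:2506.17607.

[3] A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. NeurIPS, 2017.

[4] N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.

[5] Z. Zhang, W. Zhan, Y. Chen, S. Du and J. Lee. Optimal multi-distribution learning. COLT, 2024.

[6] B. Peng. The sample complexity of multi-distribution learning. COLT, 2024.

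[7] H. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. NeurIPS, 2018.

[8] K. G. Larsen, O. Montasser and N. Zhivotovskiy. Derandomizing multi-distribution learning. NeurIPS, 2024.

[9] R. Hanashiro, A. Shetty and P. Jaillet. Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039, 2026.

[10] S. Hanneke and L. Yang. Minimax analysis of active learning. JMLR, 2015.

[11] S. Dasgupta, D. Hsu and C. Monteleoni. A general agnostic active learning algorithm. NeurIPS, 2007.

[12] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[13] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

[14] P. Erdős and G. Szekeres. A combinatorial problem in geometry. Compositio Mathematica, 1935.

[15] J. Balogh and B. Bollobás. Unavoidable traces of set systems. Combinatorica, 2005.

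[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.

## 8 Appendix

### 8.1 Existence of Centers

**Definition 1.** A sequence of hypotheses is *monotone* if, at every $x\in\mathcal X$, its sequence of predictions changes sign at most once.

**Lemma 1.** *If $\mathfrak s<\infty$, then for every $r$ there is $R=R(\mathfrak s,r)$ such that every sequence of $R$ hypotheses has a monotone subsequence of length $r$.*

*Proof.* Call a triple $i<j<k$ *bent* if there is a point $x_{ijk}$ at which $h_j$ differs from both $h_i$ and $h_k$. A subsequence without bent triples is monotone. By Ramsey's theorem for triples, it suffices to bound, in terms of $\mathfrak s$, the length of a sequence in which every triple is bent.

In such a sequence, fix the points $x_{ijk}$. Color each 4-set of indices with four bits, one for each of its elements $l$ in increasing order. The bit is 1 if $h_l(x_{ijk})=h_j(x_{ijk})$, where $i<j<k$ are the other three elements.

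Put $n=\mathfrak s+2$. If the sequence is long enough, Ramsey's theorem gives $2n+3$ indices on which the color is constant. Rename them $0,\dots,2n+2$. The bits $\beta_1,\beta_2,\beta_3,\beta_4$ of this color govern the cases $l<i$, $\ i<l<j$, $\ j<l<k$ and $l>k$.

Let $E=\{2,4,\dots,2n\}$. For each $e\in E$, there is a point at which $h_e$ differs from all other $h_l$ with $l\in E$:

- If $\beta_1=\beta_2=1$, take $x_{e,2n+1,2n+2}$.
- If $\beta_3=\beta_4=1$, take $x_{0,1,e}$.
- Otherwise take $x_{iek}$. Here $i=e-1$ if $\beta_1=0$, and $i=0$ if not, in which case $\beta_2=0$. Likewise $k=e+1$ if $\beta_4=0$, and $k=2n+2$ if not, in which case $\beta_3=0$.

With $h_2$ as the reference hypothesis, the other $n-1$ hypotheses and their points form a star of size $\mathfrak s+1$. This is a contradiction. ∎

**Lemma 2.** *Let $R=R(\mathfrak s,2t+1)$ and $\kappa_t=\big((t+1)\binom R{2t+1}\big)^{-1}$. Every finite nonempty $W\subseteq\mathcal H$ has a $t$-center.*

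*Proof.* Draw $R$ independent uniform members of $W$. Some subsequence of length $2t+1$ is monotone. By a union bound, a uniformly random tuple
$$(f_0,h_1,f_1,\dots,h_t,f_t)\in W^{2t+1}$$
is therefore monotone with probability at least $(t+1)\kappa_t$. Fix $h_1,\dots,h_t$ so that this remains true conditionally, and let $p$ be their average.

On any labeled example, the members of a monotone tuple that err form a prefix or a suffix. Either one contains at least as many $f$'s as $h$'s. Hence, for every error function $\ell$,
$$t\,\ell(p)=\sum_{i=1}^t\ell(h_i)\le\sum_{i=0}^t\ell(f_i).$$
If $\ell(p)>(1+1/t)v$, every monotone completion thus contains an $f_i$ with $\ell(f_i)>v$. A union bound over the $t+1$ positions shows that such hypotheses make up at least a $\kappa_t$ fraction of $W$. ∎

### 8.2 Guarantees for Artificial Labels

**Lemma 3.** *Let $H\subseteq\mathcal H$ have size $N$, let $D$ have marginal $\mu$ and error function $L$, and let $\alpha,\eta,\delta'\in(0,1)$. Put $\Lambda=\ln\big(2N(\log_2(1/\eta)+2)/\delta'\big)$. From $O(\mathfrak s\Lambda\alpha^{-3}\log(2/\eta))$ labels one can construct a distribution with marginal $\mu$ whose error function $\ell$, with probability at least $1-\delta'$, satisfies $\ell(h)\le(1+\alpha)L(h)+\eta$ for all $h\in H$.*

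*Proof.* Write $L(h;A)=\mathbb P_D(h(x)\ne y,\ x\in A)$, and define $\ell(h;A)$ likewise. Put $\beta=\alpha/23$, $r_j=2^{-j}$, $n=\lceil2\mathfrak s\Lambda/\beta^3\rceil$ and $V_0=H$.

*Sampling.* In round $j=0,1,\dots$, let $R_j$ be the set of points on which two members of $V_j$ disagree. Label $n$ independent points from $\mu$ conditioned on $R_j$. Let $\hat L_j$ be the empirical error multiplied by $\mu(R_j)$. If $\mu(R_j)=0$, draw nothing and set $\hat L_j=0$. Let $h_j$ minimize $\hat L_j$ over $V_j$.

If $\hat L_j(h_j)>\beta r_j$ or $r_j\le\eta$, stop and set $k=j$. Otherwise continue with
$$V_{j+1}=\{h\in V_j:\mu(h\ne h_j)\le r_{j+1}\}.$$

*Concentration.* As in [10], $\mu(R_j)\le\mathfrak sr_j$. This is trivial for $j=0$. For $j\ge1$, the region $R_j$ is the union of the sets $\{h\ne h_{j-1}\}$ over $h\in V_j$. In a minimal subfamily with the same union, each set has a private point. These points form a star, so the subfamily has at most $\mathfrak s$ members.

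By Bernstein's inequality, an average of $n$ independent Bernoulli variables of mean $\pi$ is within $\beta\pi+2\Lambda/(\beta n)$ of $\pi$, except with probability $2e^{-\Lambda}$. So with probability at least $1-\delta'$, for all rounds and all $h\in H$,
$$|\hat L_j(h)-L(h;R_j)|\le\beta L(h;R_j)+\beta^2r_j.\tag{5}$$

*The artificial labels.* Outside $R_k$, label by $h_k$. On $R_k$, choose any conditional label law for which (5) holds at $j=k$, for all $h\in H$, with $\ell$ in place of $L$. If there is none, choose arbitrarily. From now on assume (5), so that the true law is a valid choice. Then
$$\ell(h;R_k)\le(1+3\beta)L(h;R_k)+3\beta^2r_k.\tag{6}$$

*Case $h\in V_k$.* Here $\ell(h)=\ell(h;R_k)$. If $r_k\le\eta$, the last term of (6) is at most $\eta$. Otherwise $\hat L_k(h)>\beta r_k$, and (5) gives $L(h)\ge\beta r_k/2$. That term is then at most $6\beta L(h)$.

*Case $h\in V_j\setminus V_{j+1}$ with $j<k$.* For each $i<k$, the stopping rule and (5) give $L(h_i;R_i)\le2\beta r_i$. Both $h_i$ and $h_k$ lie in $V_{i+1}$, so they agree outside $R_{i+1}$. Summing over $j\le i<k$ gives $L(h_k;R_j\setminus R_k)\le4\beta r_j$. Since $\{h\ne h_k\}\subseteq R_j$,
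$$\ell(h;R_k^c)\le L(h;R_k^c)+4\beta r_j.$$
Moreover, $L(h)\ge\mu(h\ne h_j)-L(h_j;R_j)\ge r_j/2-2\beta r_j\ge r_j/4$. Adding (6), we obtain
$$\ell(h)\le(1+3\beta)L(h)+5\beta r_j\le(1+23\beta)L(h).\qquad∎$$

### 8.3 Guarantees for Algorithm 1

A class of VC dimension $d$ has, under any marginal, a $\gamma$-cover by at most $e(d+1)(2e/\gamma)^d$ of its members [16]. Apply this to $\frac1G\sum_g\mu_g$ with $\gamma=\eta/G$. The result is an $\eta$-cover $H$ for $\rho$, whose size $N$ satisfies $\log N=O(\mathfrak s\log(G/\eta))$. Its best member $h^\circ$ has $L^{\max}(h^\circ)\le\nu+\eta$.

For the analysis, run Lemma 3 in advance on every group with $\delta'=\delta/(2G)$. Only opened groups are charged. This fixes all the functions $\ell_g$, and (2) holds for all of them with probability at least $1-\delta/2$. We assume that it does.

**Lemma 4.** *If $p$ satisfies (3) with $K\le4$, then $L^{\max}(p)\le(K+1+12\alpha)\nu+\epsilon$.*

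*Proof.* Apply (1), (3) and (2) at $h^\circ$:
$$L^{\max}(p)\le\nu+\eta+K(1+\alpha)\big[(1+\alpha)(\nu+\eta)+\eta\big]\le(K+1+12\alpha)\nu+25\eta.\qquad∎$$

**Proof of Theorem 1.** For (a), the minimizer $\hat h$ satisfies $\rho(\hat h,f)\le2\ell^{\max}(f)$ by (1), and Lemma 4 applies. We prove (b) and (c) together.

*Length of an audit.* Consider a step that opens $g$ and does not return. Then $\ell_g(p)\le2v$. Any $f'\in F$ with $\rho_g(p,f')=\rho(p,f')$ has
$$\ell_g(f')\ge\rho(p,f')-2v>\rho(p,f')/3,$$
because $\rho(p,f')>3v$. All such $f'$ are deleted, so $g$ does not recur in this audit.

Call the step *ordinary* if $\ell_g(p)\le(K-2)v$. In an ordinary step, (1) and $\rho(p,f)>Kv$ give
$$\ell_g(f)\ge\rho(p,f)-(K-2)v>\frac{2\rho(p,f)}K>\frac{2v_i}K.$$
Since $f$ is a 1-center of $F_i$, at least a $\kappa_1$ fraction of the $f'\in F_i$ satisfy
$$\ell_g(f')>\frac{v_i}K\ge\frac{\rho(p,f')}{K(1+\alpha)}.$$
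These are deleted. There are $J$ buckets, so an audit has at most $J(1+\kappa_1^{-1}\ln N)$ ordinary steps.

In (c) we have $K-2=1+1/t$, so every step that does not return is ordinary.

In (b), let $S$ consist of $\lceil\sqrt G\ln(2N(J+1)/\delta)\rceil$ independent uniform groups. Suppose a pair $(h,v_j)$ has more than $\sqrt G$ groups with $\ell_g(h)>v_j$. Then $S$ misses all of them with probability at most $\delta/(2N(J+1))$. So with probability at least $1-\delta/2$, every member of $W$, at every level $v$, exceeds $v$ on at most $\sqrt G$ groups. Here $p\in W$ and groups do not recur. An audit therefore has at most $\sqrt G$ steps that are not ordinary.

*Number of labels.* When an audit returns a group, (4) shows that at least a $\kappa_t$ fraction of $W$ is deleted. There are thus at most $(J+1)(1+\kappa_t^{-1}\ln N)$ audits. Since $J=\tilde O(1/\alpha)$, the algorithm opens $\tilde O(\sqrt G/\alpha^2)$ groups in (b) and $\tilde O(1/\alpha^2)$ groups in (c). Each costs $\tilde O(\alpha^{-3})$ labels. In (b), we halt if this budget is exceeded.

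*Correctness.* At level $v_J\ge1$ we have $W=H$ and $F=\emptyset$, so some $p$ is eventually accepted, say at level $v_j$. Every $f\in H$ either never belonged to $F$ in that audit or was deleted from it. Hence
$$\rho(p,f)\le K\max\{v_j,\ (1+\alpha)\ell^{\max}(f)\}.$$
If $j=0$, this is (3). If $j\ge1$, the previous level ended with $W=\emptyset$, so every $f$ has $\ell^{\max}(f)>v_j/(1+\alpha)$. Again (3) holds, and Lemma 4 completes the proof. ∎

### 8.4 Lower Bounds

**Lemma 5.** *Consider a null collection of groups and $M$ planted collections with the same marginals. Suppose each group differs from its null version in at most two planted collections. Suppose also that each permitted output is acceptable for at most $M/2$ planted collections. Then a learner that succeeds with probability $3/4$ on each planted collection must query at least $M/8$ groups in the worst case.*

*Proof.* Suppose the learner queries at most $Q$ groups. Choose a planted collection uniformly. Couple the run on it with the null run until an altered group is queried. The null run is independent of the choice. So it queries an altered group with probability at most $2Q/M$, and its output is acceptable for the chosen collection with probability at most $1/2$. Hence $3/4\le1/2+2Q/M$. ∎

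**The points.** Let $q\ge8$ and $n$ be powers of two, and put $M=qn$ and $u=1/q$. Split $[M]$ into consecutive blocks $B_1,\dots,B_q$ of size $n$. We use hypotheses $h_w$ for $w\in[M]$, and describe each point by the set of $w$ for which $h_w$ is positive there.

| Point | Set |
|---|---|
| $z$ | $\emptyset$ |
| $a_w$, for $w\in B_\sigma$ | $\{w'\in B_\sigma:w'\le w\}$ |
| $a'_w$, for $w\in B_\sigma$ | $\{w'\in B_\sigma:w'\ge w\}$ |
| $x_{\sigma\tau}(j)$, for $\sigma\ne\tau$ and $0\le j\le M$ | $(\{1,\dots,j\}\cup B_\tau)\setminus B_\sigma$ |

These sets form $m_0=1+2q+q(q-1)$ chains under inclusion. Give each chain a stratum, and list its points there in increasing order. Place the threshold of $h_w$ at the first point whose set contains $w$, or beyond all the points if there is none. This realizes the table in $\mathcal T_m$ for every $m\ge m_0$, with all points distinct.

For $w\in B_\sigma$, consider the two examples $(a_w,-1)$ and $(a'_w,-1)$. The hypothesis $h_w$ errs on both. The other hypotheses of $B_\sigma$ err on exactly one, and all remaining hypotheses err on neither.

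**Planting.** Each group that can be altered will have mass at least $2u$ at $z$. To *plant $w$* in such a group, relabel it by $h_w$ and then change mass $u$ at $z$ to the label $+1$. Afterwards $h_w$ has error exactly $u$ on the group, and every predictor incurs error at least $u$ at $z$.

Groups that are never altered are called *guards*. We repeat a guard as needed to reach exactly $G$ groups.

**Proof of Theorem 2(a).** Put $\gamma=(4-c)/2$, take $q\ge24/\gamma$, and let $\epsilon\le\gamma u$. For each $\sigma$, fix a point $y_\sigma=x_{\tau\sigma}(0)$ with $\tau\neq\sigma$. Its set is $B_\sigma$.

For each $\sigma$ and $w\in B_\sigma$, create a null group with mass $u$ on each of $(a_w,-1)$, $(a'_w,-1)$ and $(y_\sigma,+1)$, and the rest on $(z,-1)$. Every $h_{w'}$ with $w'\ne w$ has error $u$ on it. Add a guard that draws $w$ uniformly, draws one of its three points uniformly, and labels that point $-1$. Every $h_{w'}$ has error at most $u$ on the guard.

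The $w$th planted collection plants $w$ in its own group, so $\nu\le u$. For a predictor $p$, put $s_w=p(a_w)+p(a'_w)+p(y_\sigma)$. Its error is at least $(4-s_w)u$ on the planted group, and equals $\sum_{w'}s_{w'}/(3M)$ on the guard.

An acceptable predictor has error at most $(4-\gamma)u$. It therefore has $s_w\ge\gamma$ and $\sum_{w'}s_{w'}\le12n$. This is possible for at most $12n/\gamma\le M/2$ values of $w$. Take the largest $n$ with $M+1\le G$ and apply Lemma 5. ∎

For part (b), we replace the example at $y_\sigma$ by pairs of examples that detect a jump of the predictor.

**Definition 2.** For $\sigma\ne\tau$ and $0\le i\le j\le M$, the *probe* $\Pi(\sigma,\tau,i,j)$ consists of the examples $(x_{\sigma\tau}(j),-1)$ and $(x_{\tau\sigma}(i),+1)$. It *catches* $p$ if $p(x_{\sigma\tau}(j))>p(x_{\tau\sigma}(i))$.

On this probe, $h_w$ makes no mistakes if $w\in B_\sigma$. For $w\notin B_\sigma$, it makes two mistakes if $w\in B_\tau\cup(i,j]$, and one otherwise. A predictor $p$ makes $1+p(x_{\sigma\tau}(j))-p(x_{\tau\sigma}(i))$ mistakes in expectation. For a $t$-predictor that is caught, this is at least $1+1/t$.

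The *dyadic intervals* are the integer intervals obtained from $(0,M]$ by repeated halving.

**Definition 3.** A *test for $\sigma$* consists of a *pivot* $w_0\in[M]$ and $k$ probes $\Pi(\sigma,\tau_l,i_l,j_l)$, $l\in[k]$, such that:

- the $\tau_l$ are distinct;
- no element other than $w_0$ lies in two of the intervals $(i_l,j_l]$;
- each $i_l$ and each $j_l$ is an endpoint of some dyadic interval containing $w_0$.

The test *catches* $p$ if all of its probes do.

By the first two conditions, every $h_w$ with $w\ne w_0$ makes at most $k+2$ mistakes on a test. By the third, each $\sigma$ has at most $M\big(q(2+\log_2M)^2\big)^k$ tests. It is essential that this count is nearly linear in $M$, although a test uses $k$ locations.

Call an unordered pair $\{\sigma,\tau\}$ *regular* for $p$ if $p$ equals 0 at $x_{\sigma\tau}(0)$ and $x_{\tau\sigma}(0)$, and equals 1 at $x_{\sigma\tau}(M)$ and $x_{\tau\sigma}(M)$.

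**Lemma 6.** *Suppose at most $r$ pairs are irregular for $p$. Let $Z$ be the set of $\sigma$ for which no test catches $p$. Then $\binom{|Z|}2\le k2^k|Z|+r$.*

*Proof.* We first assign each regular pair to one of its two members by a binary search. Write $\phi(j)=p(x_{\sigma\tau}(j))$ and $\psi(j)=p(x_{\tau\sigma}(j))$. Starting from $(0,M]$, maintain a dyadic interval $(i,j]$ with
$$\phi(i)=\psi(i)<\phi(j)=\psi(j).$$
On every interval visited, both $\Pi(\sigma,\tau,i,j)$ and $\Pi(\tau,\sigma,i,j)$ catch $p$. If the interval is a singleton, stop and assign the pair arbitrarily. Otherwise let $s=(i+j)/2$.

- If $\phi(s)>\psi(s)$, then $\Pi(\sigma,\tau,s,s)$ catches $p$. Stop and assign the pair to $\sigma$.
- If $\phi(s)<\psi(s)$, then $\Pi(\tau,\sigma,s,s)$ catches $p$. Stop and assign the pair to $\tau$.
- If $\phi(s)=\psi(s)$, then one half of the interval keeps the invariant. Continue there.

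We claim that if at least $k2^k$ pairs are assigned to $\sigma$, then $\sigma\notin Z$. Counting the pairs inside $Z$ then proves the lemma.

Let $T$ be the set of partners of $\sigma$ in these pairs, and let $I=(0,M]$. We maintain that the search for each $\tau\in T$ visits $I$. Repeat the following until $k$ probes have been recorded or $I$ is a singleton.

- If the search for some $\tau\in T$ stops at the midpoint $s$ of $I$, record $\Pi(\sigma,\tau,s,s)$ and remove $\tau$ from $T$.
- Otherwise, if all searches enter the same half, replace $I$ by that half.
- Otherwise, let $(i,j]$ be the less popular half, breaking a tie arbitrarily. Record $\Pi(\sigma,\tau,i,j)$ for one $\tau$ that enters it. Replace $I$ by the other half, and keep in $T$ only the searches that enter that half.

Each record shrinks $T$ by at most a factor of two, and $T$ changes at no other time. If $I$ becomes a singleton before $k$ records are made, at least $k$ unused partners remain. Complete the list with their probes on $I$. In either case, choose $w_0$ in the final interval $I$.

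All $k$ probes catch $p$, and their partners are distinct. Each recorded half is disjoint from every later interval, so only $w_0$ can be covered twice. Every endpoint used is an endpoint or the midpoint of a dyadic interval containing $w_0$. Such a midpoint is an endpoint of the half containing $w_0$. The probes therefore form a test. ∎

**Proof of Theorem 2(b).** Choose $k$ so that
$$c':=3+\frac k{k+2}\Big(1+\frac1t\Big)>c.$$
We will choose $q$ depending only on $k$ and $t$. Let $\epsilon<(c'-c)u$.

*The null groups.* For each $\sigma$, each $w\in B_\sigma$ and each test for $\sigma$, create a group with *owner* $w$. It puts mass $u$ on each of $(a_w,-1)$ and $(a'_w,-1)$. It puts mass $u/(k+2)$ on each of the $2k$ examples of the test. The remaining mass, at least $1-4u$, is on $(z,-1)$.

Every $h_{w'}$ other than the owner and the pivot has error at most $u$ on this group. Indeed, if $w'\in B_\sigma$, it errs on one of the first two examples and nowhere else. If $w'\notin B_\sigma$, it errs only on the test, at most $k+2$ times.

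Add two guards. The first is uniform on the $2M$ examples $(a_w,-1)$ and $(a'_w,-1)$. The second is uniform on the $2q(q-1)$ examples $(x_{\sigma\tau}(0),-1)$ and $(x_{\sigma\tau}(M),+1)$. Each guard example is misclassified only by hypotheses from a single block, and the blocks have equal shares. So every $h_w$ has error at most $u$ on each guard.

*The planted collections.* The $w$th collection plants $w$ in every group of which it is the owner or the pivot. Thus $\nu\le L^{\max}(h_w)\le u$, and each group is altered in at most two collections.

*Acceptable outputs.* Let $p$ be a $t$-predictor that is acceptable for some planted collection. Its error on each guard is less than $c'u<5u$. Every positive error probability of $p$ is at least $1/t$. The first guard therefore shows that $p(a_w)=p(a'_w)=0$ for all but at most $10tn$ values of $w$. The second shows that at most $10tq$ pairs are irregular.

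By Lemma 6, $|Z|=O(k2^k+\sqrt{tq})$. Fix $q$ so large that this bound forces $|Z|+10t\le q/2$. Then at least $M/2$ elements $w$ satisfy $p(a_w)=p(a'_w)=0$ and lie in a block $B_\sigma$ with $\sigma\notin Z$.

For such a $w$, consider the group it owns whose test catches $p$. In the $w$th collection, the labels of $a_w$ and $a'_w$ become positive. The labels of the test do not change, because $h_w$ makes no mistakes on it. Counting the two points, the test and $z$, the error of $p$ on this group is at least
$$2u+\frac{ku}{k+2}\Big(1+\frac1t\Big)+u=c'u>c\nu+\epsilon.$$
So $p$ is acceptable for at most $M/2$ planted collections. By Lemma 5, at least $M/8$ groups must be queried.

*The number of groups.* The construction uses at most $2+M^2\big(q(2+\log_2M)^2\big)^k$ groups. Taking the largest $n$ for which this is at most $G$ gives $M=\Omega(\sqrt G/\log^kG)$. ∎

### 8.5 Guarantees for a Single Threshold

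**Proof of Theorem 3.** For the upper bound, use the setup of Section 8.3 with $12\alpha\le c-3$. Sort $H$ by threshold, so that it is a monotone sequence. Try the levels $v_j$ in increasing order, starting each with $W=H$ and moving on when $W$ is empty.

Let $h$ be a median of $W$. For each $j\le i\le J$ and each of the two directions from $h$, take the first $f\in H$ in that direction with $\rho(h,f)>2v_i$, if there is one. Open a group $g$ attaining $\rho(h,f)$. On $A=\{h\ne f\}$ we have $\ell_g(h;A)+\ell_g(f;A)>2v_i$.

- If $\ell_g(h;A)>v_i$, then $h$ and all hypotheses on the side away from $f$ have $\ell_g>v_j$, since they agree on $A$. Delete them from $W$ and restart with a new median. This at least halves $W$.
- Otherwise $f$ and all hypotheses beyond it have $\ell_g>v_i$, for the same reason.

If the second outcome occurs in every comparison, output $h$. This happens by level $v_J$, after $O(J^2\log(2N))$ openings in total.

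Suppose $h$ is output at level $v_j$ and $\rho(h,f')>2v_j$. Take the largest $i$ with $\rho(h,f')>2v_i$. Then $\ell^{\max}(f')>v_i\ge\rho(h,f')/(2(1+\alpha))$. If $j\ge1$, the previous level also shows that $\ell^{\max}>v_j/(1+\alpha)$ on all of $H$. Thus (3) holds with $K=2$, and Lemma 4 applies.

For the lower bound, among any three hypotheses there are two that agree at some point $z$ and differ at some point $x$. Call them $h_+$ and $h_-$, according to their values at $x$. In the null collection, every group is uniform on $\{x,z\}$. The label at $x$ is a fair coin, and the label at $z$ is the common value of $h_\pm$.

For each group $g$ and sign $\sigma$, form a planted collection by altering $g$ alone: its label at $x$ becomes $\sigma$, and its label at $z$ becomes a fair coin. Then $L^{\max}(h_\sigma)=1/4$, while any classifier that predicts $-\sigma$ at $x$ has error $3/4>c/4+\epsilon$ on $g$. A deterministic classifier is therefore acceptable for at most half of the $2G$ planted collections, and Lemma 5 gives the bound. ∎
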